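\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\boldsymbol{\mathcal G}}
\newcommand{\cX}{\mathcal X}
\newcommand{\DT}{\mathcal D_T(L_1)}
\newcommand{\DTu}{\mathcal D_T^{\uparrow}(L_1)}
\newcommand{\CT}{\mathcal C_T(L_1)}
\newcommand{\SP}{\mathrm{SP}}
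\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ress}{\rho_{ess}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[An infinite-dimensional Skorokhod problem with signed kernels]
{An infinite-dimensional Skorokhod problem with signed kernels:
a completely-$\mathcal S$ criterion and generic well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Skorokhod problem on the positive cone of $L_1([0,1])$ with
reflection given by $\one-\bF$, where $\bF$ is an integral operator and the free
process has c\`adl\`ag coordinates whose suprema in time are integrable. Clarke,
Pang and Wu proved well-posedness for classes of nonnegative operators with
spectral radius less than $1$. We allow signed kernels of arbitrary spectral
radius. Our standing hypothesis is that $|\bF|$ has \emph{essential} spectral
radius less than $1$, which holds in their setting and for every bounded kernel.
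We prove that a solution exists for every free process if and only if no nonzero
$h\in L_1$ satisfies $0\le h\le[\bF h]^+$. This is the continuum form of the
completely-$\mathcal S$ condition. Under the same condition there is an open dense
set of continuous free processes near each of which the solution is unique and
Lipschitz in both the free process and the kernel, for the uniform and the $J_1$
metrics. As an application we obtain strong existence and uniqueness for a
continuum of reflected Brownian motions that start at positive positions and
interact through their mean local times. For symmetric kernels we show that the
problem is uniquely solvable for every free process if and only if $\one-\bF$ is
positive definite.
\end{abstract}

\maketitle

\section{Introduction}

A Skorokhod problem asks for a correction that keeps a given path inside a domain
and acts only while the corrected path is on the boundary. On the orthant
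$\RR^d_+$ one is given a path $x$ and a matrix $F$, and one looks for
\begin{equation}\label{eq:finite}
z(t)=x(t)+(I-F)y(t)\ge0,
\end{equation}
where each $y_i$ is nondecreasing and grows only when $z_i=0$. The entry $F_{ij}$
describes how pushing coordinate $j$ affects coordinate $i$. A positive entry
moves coordinate $i$ towards the boundary and a negative entry moves it away.

Motivated by Jackson networks with a growing number of stations, Clarke, Pang and
Wu \cite{CPW1,CPW2} replaced the index set $\{1,\dots,d\}$ by $[0,1]$ and the
matrix by an integral operator $\bF$ on $L_1([0,1])$. The equation becomes
\begin{equation}\label{eq:infinite}
Z(t)=X(t)+(\one-\bF)Y(t)\ge0,
\end{equation}
and paths are measured by $\|X\|_{T,1}=\int_0^1\sup_{t\le T}|X_u(t)|\,du$. The main
theorem of \cite{CPW2} (Theorem 2.1 there) gives existence and uniqueness when
$\bF\ge0$, $\rho(\bF)<1$, and $\bF^T$ is quasi-compact and eventually strongly
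positive. In \cite[Theorem 3.1]{CPW1} the same conclusion is reached when $\bF\ge0$,
$\rho(\bF)<1$ and $\|\bF\|_{op}\le1$. Both papers also prove Lipschitz continuity.

These results are the counterpart of the theorem of Harrison and Reiman \cite{HR},
whose contraction argument covers all matrices with $\rho(|F|)<1$, as Williams
\cite{Wil95} observed. The finite-dimensional theory goes considerably further.
Bernard and El Kharroubi \cite{BEK} and Mandelbaum and Van der Heyden \cite{MVH}
showed that \eqref{eq:finite} has a continuous solution for every continuous $x$
exactly when $I-F$ is a completely-$\mathcal S$ matrix. The same condition
characterizes the existence of semimartingale reflected Brownian motion
\cite{RW,TW}. It does not imply uniqueness: see \cite{BEK} and the account of
Mandelbaum's example in \cite{Bass}. Bass and Burdzy \cite{BB} showed that it does
not even imply pathwise uniqueness for a two-dimensional Brownian input.

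For a continuum of coordinates, the results that we know of beyond the contraction
regime concern a constant kernel $F\equiv\alpha$ and a Brownian free process.
Atar \cite{Atar} proved well-posedness of the resulting McKean--Vlasov equation for
all $\alpha<1$. Baker, Hambly and Jettkant \cite{BHJ} treated $\alpha\ge0$,
including the critical value $\alpha=1$ and the breakdown of solutions for
$\alpha>1$.

In this paper we treat general signed kernels and general free processes. We
replace the bound on the spectral radius by the condition $\ress(|\bF|)<1$ on the
essential spectral radius. It holds for all operators considered in
\cite{CPW1,CPW2}, and for all bounded kernels, however large. Under this condition
we prove three results.
\begin{itemize}
\item Equation \eqref{eq:infinite} is solvable for every free process if and only
if $0\le h\le[\bF h]^+$ forces $h=0$ (Theorem \ref{thm:exist}). For this result
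$\ress(\bF^+)<1$ is enough.
\item Whenever this criterion holds, the solution is unique and locally Lipschitz
in $(X,\bF)$ on an open dense set of continuous free processes, and also on an open
dense set of free processes without common jumps (Theorem \ref{thm:generic}).
Brownian free processes started at positive positions belong to these sets
(Corollaries \ref{cor:BM} and \ref{cor:MV}).
\item If the kernel is symmetric, there is exactly one solution for every free
process if and only if $\one-\bF$ is positive definite (Theorem \ref{thm:sym}).
\end{itemize}
The theorem of \cite{CPW2} follows from the first result in a few lines (Remark
\ref{rem:old}). In the second result the open dense set cannot be replaced by all
continuous free processes, and common jumps cannot be allowed (Proposition
\ref{prop:sharp}). We do not characterize the nonsymmetric kernels for which
uniqueness holds for every free process.

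The existence proof follows the finite-dimensional plan of approximation, an
oscillation inequality, and compactness \cite{BEK,DW}. The usual proof of the
oscillation inequality is an induction on the dimension or on the number of faces,
which is not available here. We use instead the total mass of the regulator as a
clock, and show that a failure of the inequality produces a limiting velocity $h$
with $0\le h\le[\bF h]^+$. For uniqueness we localize the contraction argument to
the set of coordinates that are at zero, and we show that this set is null when the
free process is rough. The spectral radius of the kernel on this set already plays
a central role in \cite[Theorems 1.4 and 1.12]{BHJ}, for nonnegative matrices and
constant kernels. The idea of excluding mass at zero by comparing the modulus of
continuity of the feedback with Brownian fluctuations appears in
\cite[Proposition 1.14]{BHJ}, which builds on \cite{BCS}. Uniqueness in the
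symmetric case rests on Tanaka's monotonicity argument \cite{Tanaka}, used for
constant kernels in \cite[Proposition 3.1]{Atar}.

\subsection{Organization of the paper}
Notation is fixed below. Section \ref{sec:model} formulates the problem and states
the results. Section \ref{sec:operators} collects compactness properties of integral
operators on $L_1$. Section \ref{sec:exist} proves the existence criterion, and
Section \ref{sec:lip} proves the results on uniqueness and Lipschitz continuity.
Appendix \ref{sec:app} shows that the hypotheses cannot be dropped.

\subsection{Definitions and Notation}
Write $L_p=L_p([0,1])$ and $\langle g,h\rangle=\int_0^1gh\,du$. Lebesgue measure is
$\Leb$, the constant function $1$ is $e$, and $\chi_A$ denotes both the indicator of
$A$ and multiplication by it. Put $[x]^\pm=\max(\pm x,0)$. Relations between
functions of $u$ hold almost everywhere. A set $\mathcal H\subset L_1$ is
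\emph{uniformly integrable} if $\sup_{h\in\mathcal H}\|[|h|-M]^+\|_1\to0$ as
$M\to\infty$. By the Dunford--Pettis theorem, this holds if and only if every
sequence in $\mathcal H$ has a weakly convergent subsequence. In particular, bounded
operators on $L_1$ preserve uniform integrability.

{\it Path spaces.} $\DT$ consists of the measurable families $f=\{f_u(t)\}$,
$u\in[0,1]$, $t\in[0,T]$, such that each $f_u$ is c\`adl\`ag and
$f^*(u):=\sup_{t\le T}|f_u(t)|$ is integrable. Families that agree for a.e.\ $u$ are
identified. This is a Banach space with norm $\|f\|_{T,1}=\|f^*\|_1$. The subsets
$\CT$ and $\DTu$ consist of the families with continuous coordinates and with
nonnegative nondecreasing coordinates, respectively. Put $\Delta f(t)=f(t)-f(t-)$
and, for an interval $I\subset[0,T]$,
\[
\omega_f(I)(u)=\sup_{r,r'\in I}|f_u(r)-f_u(r')| .
\]
For $f\in\DT$ and $\eps>0$ there is a partition $0=t_0<\dots<t_k=T$ with
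\begin{equation}\label{eq:partition}
\max_{0\le i<k}\|\omega_f([t_i,t_{i+1}))\|_1\le\eps .
\end{equation}
Indeed, $\|\omega_f([t-\delta,t))\|_1$ and $\|\omega_f([t,t+\delta))\|_1$ tend to $0$
with $\delta$, by dominated convergence. The first fact shows that the supremum of
the $t$ for which $[0,t)$ has such a partition is attained, and the second shows
that it equals $T$.

The sets of free processes that we use, all with the metric of $\DT$, are
\begin{gather*}
\cX=\{X\in\DT:X(0)\ge0\},\qquad \cX_c=\cX\cap\CT,\\
\cX_0=\{X\in\cX:\ \|\Delta X(t)\|_1=0\text{ for every }t\in(0,T]\}.
\end{gather*}
We say that the members of $\cX_0$ have \emph{no common jumps}. Each of their
coordinates may jump, but $t\mapsto X(t)$ is continuous in $L_1$.

{\it Operators.} The norm of an operator on $L_1$ is $\|\cdot\|_{op}$, and $\one$ is
the identity. Let $\cG$ be the set of operators
$(\bF h)(u)=\int_0^1F(u,v)h(v)\,dv$ with a real Borel kernel such that
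\[
\|\bF\|_{op}=\operatorname*{ess\,sup}_{v}\int_0^1|F(u,v)|\,du<\infty .
\]
The operators with kernels $|F|$ and $[F]^+$ are $|\bF|$ and $\bF^+$, and $\bF^T$ is
the adjoint on $L_\infty$. For $h\ge0$ we have $[\bF h]^+\le\bF^+h$. If $\bK\in\cG$
has a nonnegative kernel, $\bK^{[N]}$ denotes the operator with kernel $[K-N]^+$.
Operators act on paths at each fixed time, and $(\bF f)^*\le|\bF|f^*$. The spectral
radius is $\rho$. The essential spectral radius is
$\ress(\bK)=\lim_n\|\bK^n\|_{ess}^{1/n}$, where $\|\cdot\|_{ess}$ is the distance to
the compact operators.

{\it The one-dimensional map.} For $f\in\DT$ let
$\psi(f)_u(t)=\sup_{s\le t}[-f_u(s)]^+$. If $f_u(0)\ge0$, Skorokhod's lemma says
that $\psi(f)_u$ is the only nondecreasing c\`adl\`ag $y$ with $y(0)=0$,
$f_u+y\ge0$ and $\int_{(0,T]}(f_u+y)\,dy=0$. For every $t$,
\begin{equation}\label{eq:psiLip}
\sup_{s\le t}|\psi(f)_u(s)-\psi(g)_u(s)|\le\sup_{s\le t}|f_u(s)-g_u(s)| .
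\end{equation}

\section{An infinite-dimensional Skorokhod problem with a signed kernel}
\label{sec:model}

Let $X\in\cX$ and $\bF\in\cG$. A \emph{solution} of the Skorokhod problem
$\SP(X,\bF)$ is a pair $(Y,Z)$ such that
\begin{gather}
Z(t)=X(t)+(\one-\bF)Y(t)\ge0,\qquad t\in[0,T],\label{eq:sp1}\\
Y\in\DTu,\qquad Y(0)=0,\label{eq:sp2}\\
\int_{(0,T]}Z_u(t)\,dY_u(t)=0\quad\text{for a.e.\ }u.\label{eq:sp3}
\end{gather}
Since $Y$ determines $Z$, we also call $Y$ a solution. By Skorokhod's lemma,
$Y\in\DT$ is a solution if and only if
\begin{equation}\label{eq:fix}
Y(0)=0\quad\text{and}\quad Y=\psi(X-\bF Y).
\end{equation}
When the solution is unique we write $\Psi_F(X)=Y$ and $\Phi_F(X)=Z$. The conditions
are imposed for every $u$ in \cite{CPW2}. As in Lemma 4.2 there, \eqref{eq:fix}
extends an almost everywhere solution, in exactly one way, to every $u$ for which
the integral $(|\bF|Y(T))(u)$ is finite.

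\begin{definition}
An operator $\bF\in\cG$ satisfies the \textbf{completely-$\mathcal S$ condition} if
\begin{equation}\tag{S}\label{S}
h\in L_1,\quad 0\le h\le[\bF h]^+\quad\Longrightarrow\quad h=0 .
\end{equation}
\end{definition}

In other words, for each nonzero $h\ge0$, the functions $h$ and $(\one-\bF)h$ are
both positive on some set of positive measure. For a matrix this property is called
strict semimonotonicity of $I-F$, and it is equivalent to $I-F$ being
completely-$\mathcal S$ \cite[Section 3.9]{CPS}.

\begin{assumption}\label{ass}
In each result we assume one of the following for $\bF\in\cG$:
\begin{equation}\tag{E$_+$}\label{Ep}
\ress(\bF^+)<1,
\end{equation}
\begin{equation}\tag{E}\label{E}
\ress(|\bF|)<1 .
\end{equation}
\end{assumption}

These conditions restrict only the unbounded part of the kernel, as the next
proposition shows. It is proved in Section \ref{sec:operators}.

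\begin{prop}\label{prop:split}
Let $\bK\in\cG$ have a nonnegative kernel. Then $\ress(\bK)<1$ if and only if
$\rho(\bK^{[N]})<1$ for some $N\ge1$.
\end{prop}

Hence \eqref{E} implies \eqref{Ep}. Condition \eqref{E} holds if $\rho(|\bF|)<1$, if
$F$ is bounded, or if $\operatorname{ess\,sup}_v\|F(\cdot,v)\|_p<\infty$ for some
$p>1$. Our first result decides when the problem can always be solved.

\begin{theorem}\label{thm:exist}
Let $\bF\in\cG$ satisfy \eqref{Ep}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\bF$ satisfies \eqref{S}.
\item[(ii)] $\SP(X,\bF)$ has a solution for every $X\in\cX$.
\item[(iii)] $\SP(X,\bF)$ has a solution for every $X\in\cX$ that is affine in $t$.
\end{enumerate}
If they hold, there is a constant $C$, depending only on $\bF$, such that every
solution for every $X\in\cX$ satisfies
\begin{equation}\label{eq:osc}
\|Y(t)-Y(s)\|_1\le C\,\|\omega_X([s,t])\|_1,\qquad 0\le s\le t\le T .
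\end{equation}
In that case $Y$ and $Z$ lie in $\cX_0$ if $X$ does, and in $\cX_c$ if $X$ does.
\end{theorem}

Uniqueness depends on the coordinates that are at zero at the same time.

\begin{definition}
The \textbf{contact set} of a solution at time $t$ is $A(t)=\{u:Z_u(t)=0\}$. A free
process $X\in\cX_0$ is \textbf{regular} for $\bF$ if $\SP(X,\bF)$ has a solution with
\[
\rho(\chi_{A(t)}|\bF|)<1\quad\text{for every }t\in[0,T].
\]
\end{definition}

\begin{theorem}\label{thm:generic}
Let $\bF\in\cG$ satisfy \eqref{E} and \eqref{S}.
\begin{enumerate}
\item[(i)] Let $X$ be regular. There are $r>0$ and $L\ge1$, depending on $(X,\bF)$,
with the following property. If $X^j\in\cX$ and $\bF_j\in\cG$ satisfy
$\|X^j-X\|_{T,1}<r$ and $\|\bF_j-\bF\|_{op}<r$ for $j=1,2$, then each
$\SP(X^j,\bF_j)$ has exactly one solution, and
\begin{multline}\label{eq:lip}
\|\Psi_{F_1}(X^1)-\Psi_{F_2}(X^2)\|_{T,1}+\|\Phi_{F_1}(X^1)-\Phi_{F_2}(X^2)\|_{T,1}\\
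\le L\big(\|X^1-X^2\|_{T,1}+\|\bF_1-\bF_2\|_{op}\big).
\end{multline}
\item[(ii)] The regular free processes form an open dense subset of $\cX_0$. The
continuous ones among them form an open dense subset of $\cX_c$.
\end{enumerate}
\end{theorem}

The $J_1$ version of (i) is Corollary \ref{cor:J1}. The next two results show that
regularity can be verified in the basic probabilistic example.

\begin{corollary}\label{cor:BM}
Let $\bF\in\cG$ satisfy \eqref{E} and \eqref{S}. Let $u\mapsto W_u$ be a standard
Brownian motion on the probability space $([0,1],\Leb)$, and let
\[
X_u(t)=x_u+b_u(t)+\sigma_uW_u(t).
\]
Here $x\in L_1$ and $\sigma\in L_2$ are positive a.e., and $b\in\CT$ satisfies $b(0)=0$
and $|b_u(t)-b_u(s)|\le\kappa_u|t-s|^{1/2}$ for some $\kappa\in L_1$. Then $X$ is
regular, and $\Leb(A(t))=0$ for every $t$.
\end{corollary}

\begin{corollary}\label{cor:MV}
Let $\bF\in\cG$ satisfy \eqref{E} and \eqref{S}. Let $(\Omega,\mathbb P)$ be a standard
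probability space carrying a Brownian motion $W$. Let $\mu\in L_1$, and let
$\sigma\in L_2$ and $\xi\in L_1([0,1]\times\Omega)$ be positive a.e. Up to
$\Leb\otimes\mathbb P$-null sets, there is exactly one jointly measurable family of
nondecreasing c\`adl\`ag processes $Y_u$ with $Y_u(0)=0$ and
$\int_0^1\mathbb E[Y_u(T)]\,du<\infty$ such that
\[
Z_u(t):=\xi_u+\mu_ut+\sigma_uW(t)+Y_u(t)-\int_0^1F(u,v)\,\mathbb E[Y_v(t)]\,dv\ge0,
\qquad\int_{(0,T]}Z_u\,dY_u=0 .
\]
The process $Y_u$ is continuous and adapted to the filtration generated by $\xi_u$
and $W$.
\end{corollary}

The coordinates in Corollary \ref{cor:MV} interact only through expectations, so it
makes no difference whether they share one Brownian motion. For symmetric kernels
we can also decide when uniqueness holds without exception. Such an operator is
bounded on $L_1$ and $L_\infty$, and therefore on $L_2$.

\begin{theorem}\label{thm:sym}
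Let $\bF\in\cG$ satisfy \eqref{E}, and suppose that $F(u,v)=F(v,u)$. Then $\SP(X,\bF)$
has exactly one solution for every $X\in\cX$ if and only if
\begin{equation}\label{eq:PD}
\langle f,(\one-\bF)f\rangle>0\quad\text{for every nonzero }f\in L_2 .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:old}
Suppose that $\rho(|\bF|)<1$. Then \eqref{E} holds, and so does \eqref{S}, since
$0\le h\le|\bF|h$ forces $h=0$. Theorem \ref{thm:exist} gives existence. By
\eqref{eq:psiLip} and \eqref{eq:fix}, solutions $Y^j$ of $\SP(X^j,\bF)$ satisfy
$(Y^1-Y^2)^*\le(X^1-X^2)^*+|\bF|(Y^1-Y^2)^*$. As in \cite{HR,Wil95}, it follows that
\[
\|Y^1-Y^2\|_{T,1}\le\|(\one-|\bF|)^{-1}\|_{op}\,\|X^1-X^2\|_{T,1}.
\]
This recovers \cite[Theorem 2.1]{CPW2} and \cite[Theorem 3.1]{CPW1}.
\end{remark}

\begin{remark}
Every nonpositive kernel in $\cG$ satisfies \eqref{Ep} and \eqref{S}. If $F$ is bounded
and $0\le h\le[\bF h]^+$, then $h$ is bounded and $\|h\|_2^2\le\langle h,\bF h\rangle$.
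So the sum of a bounded nonpositive kernel and a bounded antisymmetric kernel
satisfies \eqref{E} and \eqref{S}. An example is $F(u,v)=a\sin 2\pi(u-v)$ for any
$a\in\RR$, for which $\rho(\bF)=|a|/2$. For $F\equiv\alpha$, both \eqref{S} and
\eqref{eq:PD} reduce to $\alpha<1$, the range treated in \cite{Atar}.
\end{remark}

\begin{remark}
Let $X^n$ and $F_n$ be constant in the spatial variables on the blocks of a
partition of $[0,1]$ into $n$ intervals. By \eqref{eq:fix}, every solution is
constant on the blocks, so $\SP(X^n,\bF_n)$ is a problem of the form
\eqref{eq:finite}. Suppose that $(X^n,\bF_n)\to(X,\bF)$ in norm, with $(X,\bF)$ as in
Theorem \ref{thm:generic}(i). Then for large $n$ these finite-dimensional problems
have unique solutions, which converge at the rate of the data.
\end{remark}

The last statement of this section, proved in Appendix \ref{sec:app}, marks the limits
of the theorems. Part (i) shows that any extension of \cite{CPW1,CPW2} to
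$\rho(\bF)\ge1$ that covers all free processes must involve signed kernels.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(i)] If $\bF\in\cG$ is nonnegative and $\SP(X,\bF)$ is solvable for all $X\in\cX_c$,
then $\rho(\bF)<1$.
\item[(ii)] Theorem \ref{thm:exist} is false if \eqref{Ep} is weakened to
$\ress(\bF^+)\le1$.
\item[(iii)] There is a bounded symmetric kernel satisfying \eqref{S} for which
uniqueness fails for some $X\in\cX_c$, and for every $X$ in a nonempty open subset of
$\cX$.
\end{enumerate}
\end{prop}

\section{Compactness properties of operators in $\cG$ and Proof of Proposition
\ref{prop:split}}\label{sec:operators}

The first lemma is classical and goes back to Dunford and Pettis. We include the
short proof.

\begin{lemma}\label{lem:DP}
Let $\bF\in\cG$.
\begin{enumerate}
\item[(i)] If $\mathcal H$ is uniformly integrable, then
$\sup_{h\in\mathcal H}\big\||\bF|^{[N]}|h|\big\|_1\to0$ as $N\to\infty$.
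\item[(ii)] If $h_n\to h$ weakly in $L_1$, then $\|\bF h_n-\bF h\|_1\to0$. In
particular, $\bF$ maps uniformly integrable sets to relatively compact sets.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $|h|\le M+[|h|-M]^+$ to get
\[
\big\||\bF|^{[N]}|h|\big\|_1\le M\iint[|F|-N]^+\,du\,dv+\|\bF\|_{op}\|[|h|-M]^+\|_1 .
\]
Let $N\to\infty$ and then $M\to\infty$. For (ii) we may take $h=0$. Let $\bF_{(N)}$ have
kernel $(-N)\vee F\wedge N$. Then $\bF_{(N)}h_n\to0$ pointwise and boundedly. Also
$|(\bF-\bF_{(N)})h_n|\le|\bF|^{[N]}|h_n|$, and (i) applies because $\{h_n\}$ is
uniformly integrable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Write $\bG=\bK^{[N]}$, so that $0\le\bG\le\bK$. If $\ress(\bK)<1$, choose $m$ and a
compact operator $\boldsymbol C$ with $\|\bK\|_{op}\|\bK^m-\boldsymbol C\|_{op}<1$. Then
\[
\|\bG^{m+1}\|_{op}\le\|\bG\bK^m\|_{op}
\le\|\bG\boldsymbol C\|_{op}+\|\bK\|_{op}\|\bK^m-\boldsymbol C\|_{op}.
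\]
By Lemma \ref{lem:DP}(i), $\|\bG\boldsymbol C\|_{op}\to0$ as $N\to\infty$. So
$\rho(\bG)<1$ for large $N$.

Conversely, suppose that $\rho(\bG)<1$. The operator $\bK^m-\bG^m$ is a sum of products
that each contain the factor $\bK-\bG$, whose kernel is bounded. It therefore maps the
unit ball to a uniformly integrable set, and $\bK(\bK^m-\bG^m)$ is compact by Lemma
\ref{lem:DP}(ii). Hence $\|\bK^{m+1}\|_{ess}\le\|\bK\|_{op}\|\bG^m\|_{op}$, and
$\ress(\bK)\le\rho(\bG)<1$.
\end{proof}

Assumption \ref{ass} is used mainly through the following pointwise bound.

\begin{lemma}\label{lem:order}
Let $\bK\in\cG$ be nonnegative with $\ress(\bK)<1$. Fix $N\ge1$ such that
$\bG=\bK^{[N]}$ has $\rho(\bG)<1$, and put $\bU=(\one-\bG)^{-1}=\sum_{j\ge0}\bG^j$. If
$f,h\in L_1$ are nonnegative and $h\le f+\bK h$, then
\begin{equation}\label{eq:order}
h\le\bU\big(f+N\|h\|_1e\big).
\end{equation}
If $(f_n,h_n)$ are such pairs, with $\{f_n\}$ uniformly integrable and $\{h_n\}$ bounded
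in $L_1$, then $\{h_n\}$ is uniformly integrable.
\end{lemma}

\begin{proof}
Since $K\le G+N$, we have $(\one-\bG)h\le f+N\|h\|_1e$. Apply $\bU$, which preserves
order and uniform integrability.
\end{proof}

We also need a discrete form of Datko's lemma.

\begin{lemma}\label{lem:datko}
If $\bK\in\cG$ is nonnegative and $M:=\sup_n\|\sum_{j=0}^n\bK^j\|_{op}<\infty$, then
$\rho(\bK)<1$.
\end{lemma}

\begin{proof}
For $f\ge0$ we have $\sum_{j\ge0}\|\bK^jf\|_1\le M\|f\|_1$. Thus $\|\bK^j\|_{op}\le M$ for
all $j$, and
$(n+1)\|\bK^nf\|_1\le M\sum_{j=0}^n\|\bK^jf\|_1\le M^2\|f\|_1$. So $\|\bK^n\|_{op}<1$ for
large $n$.
\end{proof}

\section{Proof of the Existence Criterion}\label{sec:exist}

Throughout this section $\bF$ satisfies \eqref{Ep}, and $N,\bG,\bU$ are given by Lemma
\ref{lem:order} with $\bK=\bF^+$. We first prove the oscillation inequality
\eqref{eq:osc}, then construct solutions, and finally show that \eqref{S} is necessary.

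Let $(Y,Z)$ be a solution and let $s\le t$. The process $Y(s+\cdot)-Y(s)$ solves the
problem with free process $Z(s)+X(s+\cdot)-X(s)$. Since $Z(s)\ge0$, equation
\eqref{eq:fix} gives
\begin{align}
Y(t)-Y(s)&\le\omega_X([s,t])+\sup_{s\le r\le t}\big[\bF(Y(r)-Y(s))\big]^+\label{eq:inc1}\\
&\le\omega_X([s,t])+\bF^+(Y(t)-Y(s)).\label{eq:inc2}
\end{align}
If $\Delta Y_u(t)>0$, then $Z_u(t)=0$ and so $\Delta Z_u(t)\le0$. Hence
\begin{equation}\label{eq:jump}
\Delta Y(t)\le|\Delta X(t)|+[\bF\Delta Y(t)]^+ .
\end{equation}

We start with the problem for a single jump. It is an order complementarity problem
in the sense of \cite{BD}.

\begin{lemma}\label{lem:static}
Assume \eqref{Ep} and \eqref{S}.
\begin{enumerate}
\item[(i)] There is $C_0$ such that $\|h\|_1\le C_0\|f\|_1$ whenever $f,h\in L_1$ are
nonnegative and $h\le f+[\bF h]^+$.
\item[(ii)] For every $q\in L_1$ there is $h\in L_1$ with $h=[q+\bF h]^+$.
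\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise there are such pairs with $\|h_n\|_1=1$ and $\|f_n\|_1\to0$. By Lemma
\ref{lem:order}, a subsequence of $h_n$ converges weakly to some $h\ge0$, and
$\|h\|_1=\lim\langle e,h_n\rangle=1$. By Lemma \ref{lem:DP},
$[\bF h_n]^+\to[\bF h]^+$ in norm. Hence $h\le[\bF h]^+$, contrary to \eqref{S}.

(ii) Let $\phi=\bU(|q|+NC_0\|q\|_1e)$. The map $h\mapsto\phi\wedge[q+\bF h]^+$ sends the
closed convex set $\{0\le h\le\phi\}$ continuously into itself. Its range is
relatively compact by Lemma \ref{lem:DP}, so it has a fixed point $h$ by Schauder's
theorem. By (i), $\|h\|_1\le C_0\|q\|_1$. Therefore
\[
[q+\bF h]^+\le|q|+N\|h\|_1e+\bG h\le|q|+NC_0\|q\|_1e+\bG\phi=\phi,
\]
and so $h=[q+\bF h]^+$.
\end{proof}

Lemma \ref{lem:static}(i) does not apply to \eqref{eq:inc1}, because the supremum there
may be attained at different times for different $u$. The next proof removes the
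supremum by passing to a limit and differentiating.

\begin{prop}\label{prop:osc}
Assume \eqref{Ep} and \eqref{S}. Then \eqref{eq:osc} holds with a constant that depends
only on $\bF$.
\end{prop}

\begin{proof}
Suppose not. After restarting at $s$ and multiplying by positive constants, we obtain
solutions $Y^n$ of $\SP(X^n,\bF)$ on intervals $[0,T_n]$ such that
\[
\|Y^n(T_n)\|_1=1,\qquad f_n:=\omega_{X^n}([0,T_n])\to0\ \text{ in }L_1 .
\]

\emph{Step 1: a change of clock.} The function $m_n(t)=\|Y^n(t)\|_1$ is nondecreasing
and c\`adl\`ag. By \eqref{eq:jump} and Lemma \ref{lem:static}(i), its jumps are at most
$C_0\|f_n\|_1$. For $a\in[0,1]$ put
\[
\tau_n(a)=\min\{t:m_n(t)\ge a\},\qquad V^n(a)=Y^n(\tau_n(a)).
\]
Then $a\le\|V^n(a)\|_1\le a+C_0\|f_n\|_1$. By \eqref{eq:inc2} and Lemma \ref{lem:order},
$\{Y^n(T_n)\}$ is uniformly integrable. We pass to a subsequence along which
$V^n(a)\to V(a)$ weakly for every rational $a\in[0,1]$.

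Let $\phi=N\bU e$. Apply \eqref{eq:inc2} and \eqref{eq:order} on
$[\tau_n(a),\tau_n(b)]$ and let $n\to\infty$. For rational $a<b$ this gives
\begin{equation}\label{eq:VLip}
0\le V(b)-V(a)\le(b-a)\phi,\qquad\|V(b)-V(a)\|_1=b-a .
\end{equation}
So for a.e.\ $u$ the function $V_u$ extends to a Lipschitz function on $[0,1]$. We may
write $V_u(a)=\int_0^ay_u(c)\,dc$ with $y$ jointly measurable and
$0\le y_u(c)\le\phi(u)$. By \eqref{eq:VLip} and Fubini's theorem, $\|y(c)\|_1=1$ for
a.e.\ $c$.

\emph{Step 2: the limit of \eqref{eq:inc1}.} Fix rationals $a=c_0<\dots<c_k=b$ with
gaps at most $\delta$. For $\tau_n(c_i)\le r\le\tau_n(c_{i+1})$, monotonicity of $Y^n$
gives
\[
\bF(Y^n(r)-V^n(a))\le\bF(V^n(c_i)-V^n(a))+\bF^+(V^n(c_{i+1})-V^n(c_i)).
\]
By \eqref{eq:inc1},
\[
V^n(b)-V^n(a)\le f_n+\max_{i<k}\Big\{\big[\bF(V^n(c_i)-V^n(a))\big]^+
+\bF^+(V^n(c_{i+1})-V^n(c_i))\Big\}.
\]
The left side converges weakly. The right side converges in norm, by Lemma
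\ref{lem:DP}. Using \eqref{eq:VLip} and $\bF(V(c_i)-V(a))=\int_a^{c_i}\bF y(c)\,dc$, we
get
\[
\int_a^by(c)\,dc\le\int_a^b[\bF y(c)]^+\,dc+\delta\,\bF^+\phi .
\]
Let $\delta\to0$. Since $a<b$ are arbitrary rationals,
$y_u(c)\le[(\bF y(c))(u)]^+$ for a.e.\ $(u,c)$. So for a.e.\ $c$ the function $h=y(c)$
satisfies $0\le h\le[\bF h]^+$ and $\|h\|_1=1$. This contradicts \eqref{S}.
\end{proof}

The oscillation inequality yields compactness through the following lemma.

\begin{lemma}\label{lem:compact}
Let $Y^n\in\DTu$, with $\{Y^n(T)\}$ uniformly integrable. Suppose that for each $\eps>0$
there is a partition $0=t_0<\dots<t_k=T$ with
\[
\limsup_{n\to\infty}\max_{i<k}\|Y^n(t_{i+1}-)-Y^n(t_i)\|_1\le\eps .
\]
Then $\bF Y^n$ has a subsequence that converges in $\DT$.
\end{lemma}

\begin{proof}
Fix such a partition for each $\eps=1/j$. Pass to a subsequence along which $Y^n(t)$
converges weakly at each of the countably many partition points. At these points
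$\bF Y^n(t)$ converges in norm. For $t\in[t_i,t_{i+1})$ and any $M>0$,
\[
|\bF Y^n(t)-\bF Y^n(t_i)|\le M\|Y^n(t_{i+1}-)-Y^n(t_i)\|_1\,e+|\bF|^{[M]}Y^n(T).
\]
Consequently
\[
\limsup_{n,n'\to\infty}\|\bF Y^n-\bF Y^{n'}\|_{T,1}
\le\frac{2M}{j}+2\sup_n\big\||\bF|^{[M]}Y^n(T)\big\|_1 .
\]
Let $j\to\infty$ and then $M\to\infty$. By Lemma \ref{lem:DP}(i), the subsequence is
Cauchy.
\end{proof}

For necessity we transfer a violation of \eqref{S} to the adjoint.

\begin{lemma}\label{lem:dual}
If \eqref{Ep} holds and \eqref{S} fails, there is a nonzero $g\in L_\infty$ with
$0\le g\le[\bF^Tg]^+$.
\end{lemma}

\begin{proof}
Take $h\ne0$ with $0\le h\le[\bF h]^+$, and let $A=\{h>0\}$. Then $\bF h\ge h$ on $A$. Give
$\mathcal K=\{g:0\le g\le\chi_A\}$ the $L_1$ metric. If $g_n\to g$ weak$^*$ in
$L_\infty$ with $g_n\in\mathcal K$, then $\bF^Tg_n\to\bF^Tg$ a.e.\ and boundedly, hence in
$L_1$. Every sequence in $\mathcal K$ has a weak$^*$ convergent subsequence, and $L_1$
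convergence in $\mathcal K$ implies weak$^*$ convergence. So
$\bF^T\colon\mathcal K\to L_1$ is continuous with relatively compact range. By
Schauder's theorem, for each $\eps>0$ there is $g_\eps\in\mathcal K$ with
\[
g_\eps=\chi_A\,\big(1\wedge[\eps+\bF^Tg_\eps]^+\big).
\]
If $\|g_\eps\|_\infty<1$, then $g_\eps\ge\eps+\bF^Tg_\eps$ on $A$, and
\[
\langle g_\eps,h\rangle\ge\eps\|h\|_1+\langle g_\eps,\bF h\rangle
\ge\eps\|h\|_1+\langle g_\eps,h\rangle,
\]
which is impossible. Hence $\|g_\eps\|_\infty=1$. On the other hand
$g_\eps\le(\eps+N\|g_\eps\|_1)e+\bG^Tg_\eps$. Applying $\bU^T$ gives
\[
1\le\|\bU\|_{op}\,(\eps+N\|g_\eps\|_1).
\]
Let $g$ be a weak$^*$ limit of $g_\eps$ along a sequence $\eps\to0$. The last bound shows
that $g\neq0$, and $0\le g_\eps\le\eps+[\bF^Tg_\eps]^+$ passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\emph{(i) implies (ii).} Let $X\in\cX$. Choose partitions $\Pi_1\subset\Pi_2\subset\cdots$
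of $[0,T]$ such that $\Pi_n$ has mesh at most $1/n$ and satisfies \eqref{eq:partition}
for $X$ with $\eps=1/n$. Let $X^n(t)$ be the value of $X$ at the largest point of $\Pi_n$
in $[0,t]$.

We construct a solution $(Y^n,Z^n)$ of $\SP(X^n,\bF)$ that is constant between
consecutive points $t_i$ of $\Pi_n$. Start with $Y^n(0)=0$. Given $Y^n(t_i)$, put
$q=-Z^n(t_i)-X(t_{i+1})+X(t_i)$, take $h=[q+\bF h]^+$ from Lemma \ref{lem:static}(ii),
and set $Y^n(t_{i+1})=Y^n(t_i)+h$. Then $Z^n(t_{i+1})=[q+\bF h]^-$ is nonnegative and
vanishes on $\{h>0\}$, as required.

Since $\omega_{X^n}([0,T])\le2X^*$, the sequence $Y^n(T)$ is bounded in $L_1$ by
\eqref{eq:osc}. It is uniformly integrable by \eqref{eq:inc2} and Lemma
\ref{lem:order}. If $s<t$ are consecutive points of $\Pi_j$ and $n\ge j$, then
$\omega_{X^n}([s,t))\le\omega_X([s,t))$, and so $\|Y^n(t-)-Y^n(s)\|_1\le C/j$. By Lemma
\ref{lem:compact}, $\bF Y^n\to H$ in $\DT$ along a subsequence.

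Put $Y=\psi(X-H)$. Since $H(0)=0$, we have $Y(0)=0$. For $t\in\Pi_j$ and $n\ge j$,
equation \eqref{eq:fix} reads
\[
Y^n(t)=\max_{r\in\Pi_n,\ r\le t}[-X(r)+\bF Y^n(r)]^+ .
\]
This differs by at most $(\bF Y^n-H)^*$ from $\max_{r\in\Pi_n,\,r\le t}[-X(r)+H(r)]^+$,
which increases to $Y(t)$ by right-continuity. So $Y^n(t)\to Y(t)$ in $L_1$ along the
subsequence, and $\bF Y(t)=H(t)$. This holds on a countable dense set containing $T$,
so $\bF Y=H$. Thus $Y$ satisfies \eqref{eq:fix}.

Clearly (ii) implies (iii).

\emph{(iii) implies (i).} Suppose that \eqref{S} fails. Take $g$ from Lemma
\ref{lem:dual} and let $B=\{g>0\}$, so that $g\le\bF^Tg$ on $B$. Define
\[
X(t)=-t\chi_B+\chi_{B^c}\,\bF^+\bU e,
\]
and suppose that $(Y,Z)$ is a solution. By right-continuity and dominated convergence,
there is $t>0$ with $t+N\|Y(t)\|_1\le1$. By \eqref{eq:inc2} and \eqref{eq:order},
$Y(t)\le\bU e$. So $-X(s)+\bF Y(s)\le0$ on $B^c$ for $s\le t$, and $Y(t)=0$ on $B^c$ by
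\eqref{eq:fix}. Therefore
\[
0\le\langle g,Z(t)\rangle=-t\|g\|_1+\langle g-\bF^Tg,Y(t)\rangle\le-t\|g\|_1<0,
\]
a contradiction.

Inequality \eqref{eq:osc} is Proposition \ref{prop:osc}. If $X\in\cX_0$, then
$\|\Delta Y(t)\|_1=0$ for all $t$, by \eqref{eq:jump} and Lemma \ref{lem:static}(i). So
$Y,Z\in\cX_0$. By dominated convergence, $(\bF Y)_u$ is then continuous for every $u$
with $(|\bF|Y(T))(u)<\infty$. If $X\in\cX_c$, it follows from \eqref{eq:fix} that
$Y,Z\in\cX_c$.
\end{proof}

\section{Uniqueness and Lipschitz Properties}\label{sec:lip}

\subsection{Lipschitz continuity in the uniform norm}

We need two stability statements. The first concerns the set of all solutions and
does not require uniqueness.

\begin{lemma}\label{lem:usc}
Let $\bF\in\cG$ satisfy \eqref{Ep} and \eqref{S}.
\begin{enumerate}
\item[(i)] Every $\bF'\in\cG$ sufficiently close to $\bF$ satisfies \eqref{Ep} and
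\eqref{S}.
\item[(ii)] Let $X^n\to X$ in $\cX$ and $\bF_n\to\bF$ in $\cG$, and let $(Y^n,Z^n)$ solve
$\SP(X^n,\bF_n)$. Then a subsequence converges in $\|\cdot\|_{T,1}$ to a solution of
$\SP(X,\bF)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|(\bF'^{+})^{[N]}-(\bF^+)^{[N]}\|_{op}\le\|\bF'-\bF\|_{op}$, and the
operators of spectral radius less than $1$ form an open set. So \eqref{Ep} persists, by
Proposition \ref{prop:split}. If $0\le h\le[\bF'h]^+$, then
$h\le|\bF'-\bF|h+[\bF h]^+$. Lemma \ref{lem:static}(i) gives $h=0$ as soon as
$C_0\|\bF'-\bF\|_{op}<1$.

(ii) The pair $(Y^n,Z^n)$ solves $\SP(\widetilde X^n,\bF)$, where
$\widetilde X^n=X^n-(\bF_n-\bF)Y^n$. By \eqref{eq:osc},
\[
\|Y^n(T)\|_1\le2C\|X^n\|_{T,1}+C\|\bF_n-\bF\|_{op}\|Y^n(T)\|_1 .
\]
So $Y^n(T)$ is bounded in $L_1$, and $\widetilde X^n\to X$. Hence
$\omega_{\widetilde X^n}(I)\to\omega_X(I)$ in $L_1$ for every interval $I$. The sequence
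$Y^n(T)$ is then uniformly integrable by \eqref{eq:inc2} and Lemma \ref{lem:order}. The
other hypothesis of Lemma \ref{lem:compact} follows from \eqref{eq:osc} and
\eqref{eq:partition}. Thus $\bF Y^n\to H$ along a subsequence. By \eqref{eq:psiLip},
$Y^n=\psi(\widetilde X^n-\bF Y^n)$ converges to $Y:=\psi(X-H)$ along it. So $H=\bF Y$,
the limit $Y$ satisfies \eqref{eq:fix}, and $Z^n\to X+(\one-\bF)Y$.
\end{proof}

The second statement says that a contraction estimate on a set $A$ survives when $A$
is enlarged by a set of small measure.

\begin{lemma}\label{lem:sub}
Let $\bF\in\cG$ satisfy \eqref{E}, and let $A$ be a set with $\rho(\chi_A|\bF|)<1$. There
are $\eta>0$ and $M\ge1$ with the following property. If $\Leb(B\setminus A)\le\eta$ and
$\bF'\in\cG$ satisfies $\|\bF'-\bF\|_{op}\le\eta$, then for nonnegative $f,w\in L_1$,
\begin{equation}\label{eq:sub}
w\le f+\chi_B|\bF'|w\quad\Longrightarrow\quad\|w\|_1\le M\|f\|_1 .
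\end{equation}
Moreover, $\rho(\chi_B|\bF'|)<1$.
\end{lemma}

\begin{proof}
Otherwise there are sequences with $w_n\le f_n+\chi_{B_n}|\bF_n|w_n$, $\|w_n\|_1=1$,
$\|f_n\|_1\to0$, $\bF_n\to\bF$ and $\Leb(B_n\setminus A)\to0$. Then
$f_n'=f_n+|\bF_n-\bF|w_n$ tends to $0$ in $L_1$, and $w_n\le f_n'+\chi_{B_n}|\bF|w_n$. By
Lemma \ref{lem:order} with $\bK=|\bF|$, the sequences $w_n$ and $|\bF|w_n$ are uniformly
integrable. So $f_n''=f_n'+\chi_{B_n\setminus A}|\bF|w_n$ also tends to $0$. Since
$w_n\le f_n''+\chi_A|\bF|w_n$, we get $w_n\le(\one-\chi_A|\bF|)^{-1}f_n''\to0$, a
contradiction. For the last claim, apply \eqref{eq:sub} to
$w=\sum_{j=0}^n(\chi_B|\bF'|)^jf$ and use Lemma \ref{lem:datko}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(i), and of openness in (ii)]
Let $(Y,Z)$ be a solution of $\SP(X,\bF)$ with $\rho(\chi_{A(t)}|\bF|)<1$ for all $t$. Let
$\eta_t$ and $M_t$ be the constants of Lemma \ref{lem:sub} for $A(t)$.

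\emph{Step 1: uniqueness at $(X,\bF)$.} Let $(Y',Z')$ be another solution. By Theorem
\ref{thm:exist}, $Y$ and $Y'$ are continuous in $L_1$. So there is a largest $\tau$ with
$Y=Y'$ on $[0,\tau]$. Suppose that $\tau<T$, and put
\[
B_\delta=\Big\{u:\inf_{[\tau,\tau+\delta]}Z_u\wedge Z'_u=0\Big\}.
\]
Since $Z(\tau)=Z'(\tau)$ and the coordinates are right-continuous, $B_\delta$ decreases to
$A(\tau)$ as $\delta\downarrow0$, up to a null set. Fix $\delta>0$ with
$\Leb(B_\delta\setminus A(\tau))\le\eta_\tau$, and let $w=\sup_{[0,\tau+\delta]}|Y-Y'|$. By
\eqref{eq:sp3}, $w=0$ off $B_\delta$. By \eqref{eq:psiLip} and \eqref{eq:fix},
$w\le|\bF|w$. So \eqref{eq:sub} gives $w=0$, contrary to the choice of $\tau$.

\emph{Step 2: contact sets of nearby solutions.} Fix $t\in[0,T]$. Since $Z\in\cX_0$, the
path $Z_u$ is continuous at $t$ for a.e.\ $u$. So there is $\delta_t>0$ such that, with
$I_t=(t-\delta_t,t+\delta_t)\cap[0,T]$,
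\[
E_t:=\Big\{u:\inf_{I_t}Z_u\le\delta_t\Big\}\quad\text{satisfies}\quad
\Leb(E_t\setminus A(t))\le\eta_t/3 .
\]
By compactness there are a partition $0=t_0<\dots<t_k=T$ and times $s_1,\dots,s_k$ with
$[t_{i-1},t_i]\subset I_{s_i}$. Put $\eta=\min_i\eta_{s_i}$, $\delta=\min_i\delta_{s_i}$ and
$M=\max_iM_{s_i}$.

By Step 1, Lemma \ref{lem:usc} and Theorem \ref{thm:exist}, there is $r\in(0,\eta]$ with
the following property. If $X'\in\cX$, $\|X'-X\|_{T,1}<r$ and $\|\bF'-\bF\|_{op}<r$, then
$\SP(X',\bF')$ has a solution, and each of its solutions satisfies
\[
\|Y'-Y\|_{T,1}\le1,\qquad\|Z'-Z\|_{T,1}\le\delta\eta/3 .
\]
Take two such pairs $(X^j,\bF_j)$, with any solutions $(Y^j,Z^j)$. Let
\[
B_i=\Big\{u:\inf_{[t_{i-1},t_i]}Z^1_u\wedge Z^2_u=0\Big\}.
\]
Then $B_i\subset E_{s_i}\cup\{(Z^1-Z)^*\ge\delta\}\cup\{(Z^2-Z)^*\ge\delta\}$. By Markov's
inequality,
\begin{equation}\label{eq:Bi}
\Leb(B_i\setminus A(s_i))\le\eta_{s_i}.
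\end{equation}

\emph{Step 3: the estimate.} Put $w_i=\sup_{[0,t_i]}|Y^1-Y^2|$ and
\[
f=(X^1-X^2)^*+|\bF_1-\bF_2|Y^1(T).
\]
By \eqref{eq:psiLip} and \eqref{eq:fix}, $w_i\le f+|\bF_2|w_i$. Off $B_i$ both regulators
are constant on $[t_{i-1},t_i]$, so $w_i=w_{i-1}$ there. Hence
\[
w_i\le w_{i-1}+f+\chi_{B_i}|\bF_2|w_i .
\]
By \eqref{eq:Bi} and \eqref{eq:sub}, $\|w_i\|_1\le M(\|w_{i-1}\|_1+\|f\|_1)$. Since
$w_0=0$,
\[
\|Y^1-Y^2\|_{T,1}\le kM^k\|f\|_1,\qquad
\|Z^1-Z^2\|_{T,1}\le\|f\|_1+(1+\|\bF_2\|_{op})\|Y^1-Y^2\|_{T,1}.
\]
Finally, $\|f\|_1\le\|X^1-X^2\|_{T,1}+(\|Y\|_{T,1}+1)\|\bF_1-\bF_2\|_{op}$. Taking equal
data gives uniqueness, and in general we get \eqref{eq:lip}.

For openness, take $X^1=X^2\in\cX_0$ and $\bF_1=\bF_2=\bF$. The contact set of $Z^1$ at any
$t\in[t_{i-1},t_i]$ lies in $B_i$, and $\rho(\chi_{B_i}|\bF|)<1$ by \eqref{eq:Bi} and Lemma
\ref{lem:sub}. So $X^1$ is regular.
\end{proof}

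\subsection{Lipschitz continuity in the $J_1$ topology}

Let $\Lambda$ be the group of increasing homeomorphisms of $[0,T]$, and consider the
metric
\[
d_{T,J_1}(f,g)=\inf_{\lambda\in\Lambda}
\Big\{\|f\circ\lambda-g\|_{T,1}\vee\sup_{t\le T}|\lambda(t)-t|\Big\}.
\]
The time-change argument of \cite[Section 5.2]{CPW2} can be localized as follows.

\begin{corollary}\label{cor:J1}
In the setting of Theorem \ref{thm:generic}(i), let $X^j\in\cX$ and $\bF_j\in\cG$ satisfy
$d_{T,J_1}(X^j,X)<r/3$ and $\|\bF_j-\bF\|_{op}<r$ for $j=1,2$. Then each
$\SP(X^j,\bF_j)$ has exactly one solution, and
\[
d_{T,J_1}\big(\Psi_{F_1}(X^1),\Psi_{F_2}(X^2)\big)
\le L\big(d_{T,J_1}(X^1,X^2)+\|\bF_1-\bF_2\|_{op}\big).
\]
The same bound holds for $\Phi$.
\end{corollary}

\begin{proof}
Composition with $\lambda\in\Lambda$ is an isometry of $\DT$. By \eqref{eq:fix}, it maps
the solutions for a free process $X'$ bijectively onto those for $X'\circ\lambda$. Choose
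$\lambda_j$ with $\|X^j\circ\lambda_j-X\|_{T,1}<r/3$. This gives existence and uniqueness.

Since $d_{T,J_1}(X^1,X^2)<2r/3$, the infimum that defines it may be restricted to those
$\lambda$ with $\|X^1\circ\lambda-X^2\|_{T,1}<2r/3$. For these, both
$X^1\circ\lambda\circ\lambda_2$ and $X^2\circ\lambda_2$ are within $r$ of $X$. So
\eqref{eq:lip} gives
\[
\|\Psi_{F_1}(X^1)\circ\lambda-\Psi_{F_2}(X^2)\|_{T,1}
\le L\big(\|X^1\circ\lambda-X^2\|_{T,1}+\|\bF_1-\bF_2\|_{op}\big),
\]
and likewise for $\Phi$. Take the infimum over $\lambda$ and use $L\ge1$.
\end{proof}

\subsection{Density of regular free processes}

We now show that roughness of the free process keeps the contact sets null.

\begin{definition}
A free process $X\in\cX$ is \textbf{rough} at $t\in(0,T]$ if there are sequences
$s_k\in[0,t)$ and $a_k>0$ such that
\begin{enumerate}
\item[(R1)] the functions $a_k^{-1}\omega_X([s_k,t])$ are uniformly integrable;
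\item[(R2)] for every infinite set $J$ of indices,
$\sup_{k\in J}a_k^{-1}(X_u(t)-X_u(s_k))=\infty$ for a.e.\ $u$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rough}
Assume \eqref{Ep} and \eqref{S}. If $X$ is rough at $t$, then $\Leb(A(t))=0$ for every
solution of $\SP(X,\bF)$.
\end{lemma}

\begin{proof}
Put $h_k=a_k^{-1}(Y(t)-Y(s_k))\ge0$. By (R1) and \eqref{eq:osc}, the sequence $h_k$ is
bounded in $L_1$. By \eqref{eq:inc2} and Lemma \ref{lem:order}, it is uniformly
integrable. By Lemma \ref{lem:DP} there is an infinite set $J$ along which $\bF h_k$
converges in $L_1$ and a.e. For a.e.\ $u\in A(t)$,
\[
0\ge\frac{Z_u(t)-Z_u(s_k)}{a_k}\ge\frac{X_u(t)-X_u(s_k)}{a_k}-(\bF h_k)(u).
\]
So the supremum in (R2) is finite a.e.\ on $A(t)$, and $A(t)$ is null.
\end{proof}

In particular, if $X\in\cX_0$ is rough at every $t>0$ and $X(0)>0$ a.e., then $X$ is
regular.

\begin{proof}[Proof of density in Theorem \ref{thm:generic}(ii)]
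Let $X\in\cX_0$, and put
$\varpi(\delta)=\sup_{0\le t-s\le\delta}\|\omega_X([s,t])\|_1$. Given a partition as in
\eqref{eq:partition}, a short interval contains at most one partition point, and
$\Delta X$ vanishes a.e.\ at that point. So $\varpi(\delta)\le2\eps$ for small $\delta$,
that is, $\varpi(\delta)\to0$ as $\delta\to0$.

Let $a_k=1/k!$, so that $\sum_{j>k}a_j\le a_k/k$. Choose $\delta_k\downarrow0$ recursively
with
\[
\varpi(\delta_k)+2\pi\delta_k\sum_{j<k}\frac{a_j}{\delta_j}\le\frac{a_k}{k}.
\]
Let $\gamma_k,\gamma_k'$, $k\ge1$, be independent standard normal variables on
$([0,1],\Leb)$. Put $R_k=(\gamma_k^2+\gamma_k'^2)^{1/2}$, so that $\|R_k\|_1\le2$, and
\[
\Xi^k(t)=\gamma_k\cos(\pi t/\delta_k)+\gamma_k'\sin(\pi t/\delta_k),\qquad
\Xi=\sum_{k\ge1}a_k\Xi^k .
\]
Each $\Xi^k$ is bounded by $R_k$ and is Lipschitz in $t$ with constant
$\pi R_k/\delta_k$. In particular the series converges in $\CT$. For $\eps\in(0,1]$ let
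\[
X^\eps=X+\eps\,(e+\Xi-\Xi(0)).
\]
Then $X^\eps\in\cX_0$, $X^\eps(0)\ge\eps$, and $X^\eps\to X$ as $\eps\to0$. If $X\in\cX_c$,
then $X^\eps\in\cX_c$. It remains to show that $X^\eps$ is rough at each $t>0$.

Consider the $k$ with $\delta_k\le t$, and put $s_k=t-\delta_k$. Let $\theta_k$ be
$a_k^{-1}$ times the oscillation of $X^\eps-\eps a_k\Xi^k$ over $[s_k,t]$. Then
\[
\|\theta_k\|_1\le\frac1{a_k}\Big(\varpi(\delta_k)
+2\pi\delta_k\sum_{j<k}\frac{a_j}{\delta_j}+4\sum_{j>k}a_j\Big)\le\frac5k .
\]
We have $a_k^{-1}\omega_{X^\eps}([s_k,t])\le2R_k+\theta_k$, and the $R_k$ are identically
distributed. This proves (R1). Since $\Xi^k(s_k)=-\Xi^k(t)$,
\[
a_k^{-1}\big(X^\eps(t)-X^\eps(s_k)\big)\ge2\eps\,\Xi^k(t)-\theta_k .
\]
Any infinite set of indices has an infinite subset along which $\theta_k\to0$ a.e. The
variables $\Xi^k(t)$ are independent and standard normal, so their supremum over that
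subset is a.e.\ infinite. This proves (R2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BM}]
By the Cauchy--Schwarz inequality, $X\in\cX_c$. Fix $t>0$, and put $s_k=(1-2^{-k})t$ and
$a_k=(t-s_k)^{1/2}$. The variables $\zeta_k=a_k^{-1}\omega_W([s_k,t])$ are identically
distributed and square integrable, and $a_k^{-1}\omega_X([s_k,t])\le\kappa+\sigma\zeta_k$.
Since $\|\chi_E\sigma\zeta_k\|_1\le\|\chi_E\sigma\|_2\|\zeta_1\|_2$ for every set $E$,
condition (R1) holds.

The variables $\beta_k=a_k^{-1}(W(t)-W(s_k))$ are standard normal. Let $J$ be infinite
and let $M>0$. The event $\{\limsup_{k\in J}\beta_k\ge M\}$ has positive probability, by
Fatou's lemma. It lies in the germ $\sigma$-field of the Brownian motion
$W(t)-W(t-\cdot)$, so it has probability one by Blumenthal's zero--one law. As
$a_k^{-1}(X(t)-X(s_k))\ge\sigma\beta_k-\kappa$, condition (R2) follows. Now apply Lemma
\ref{lem:rough}.
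\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MV}]
The space $([0,1]\times\Omega,\Leb\otimes\mathbb P)$ is a standard probability space
without atoms. So it is isomorphic modulo null sets to $([0,1],\Leb)$, and we may use
it as the index set. The system is then a Skorokhod problem with a free process as in
Corollary \ref{cor:BM} and with the kernel
$\widehat F((u,\omega),(v,\omega'))=F(u,v)$.

Write $\mathbb E$ for integration in $\omega$. For $n\ge1$ we have
$(|\widehat{\bF}|^{[N]})^nh=(|\bF|^{[N]})^n\mathbb Eh$. So $\widehat{\bF}$ satisfies
\eqref{E}, by Proposition \ref{prop:split}. If $0\le h\le[\widehat{\bF}h]^+$, then
$0\le\mathbb Eh\le[\bF\,\mathbb Eh]^+$, and so $h=0$. Thus $\widehat{\bF}$ satisfies
\eqref{S}. Existence, uniqueness and continuity now follow from Corollary \ref{cor:BM}
and Theorems \ref{thm:exist} and \ref{thm:generic}. Adaptedness follows from
\eqref{eq:fix}, because the interaction term is deterministic.
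\end{proof}

\subsection{Symmetric kernels}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Take $N,\bG,\bU$ from Lemma \ref{lem:order} with $\bK=|\bF|$. The kernel of $\bG$ is
symmetric, so $\bU e=\bU^Te\in L_\infty$. By \eqref{eq:order},
\begin{equation}\label{eq:bounded}
w\in L_1,\quad0\le w\le|\bF|w\quad\Longrightarrow\quad w\in L_\infty .
\end{equation}
Write $Q(f)=\langle f,(\one-\bF)f\rangle$.

\emph{Sufficiency.} Assume \eqref{eq:PD}. If $0\le h\le[\bF h]^+$, then $h$ is bounded by
\eqref{eq:bounded}, and $Q(h)\le0$. So $h=0$. Thus \eqref{S} holds, and solutions exist
by Theorem \ref{thm:exist}.

Let $(Y^1,Z^1)$ and $(Y^2,Z^2)$ solve $\SP(X,\bF)$, and put $V=Y^1-Y^2$. Then
$V^*\le|\bF|V^*$, so $V^*\in L_\infty$. The total variation of $V_u$ is at most
$Y^1_u(T)+Y^2_u(T)$, which is integrable in $u$. These two bounds and the symmetry of $F$
justify all uses of Fubini's theorem below. By \eqref{eq:sp3},
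\begin{equation}\label{eq:mono}
\int_{(0,t]}(V_u-(\bF V)_u)\,dV_u
=-\int_{(0,t]}Z^1_u\,dY^2_u-\int_{(0,t]}Z^2_u\,dY^1_u\le0 .
\end{equation}
Integration by parts gives
\[
V_u(t)V_v(t)=\int_{(0,t]}V_u\,dV_v+\int_{(0,t]}V_v\,dV_u
-\sum_{s\le t}\Delta V_u(s)\Delta V_v(s).
\]
Integrate this once along the diagonal $v=u$ and once against $F(u,v)\,du\,dv$, and
subtract. By symmetry and \eqref{eq:mono},
\[
Q(V(t))\le-\int_0^1\sum_{s\le t}\Delta V_u(s)
\big(\Delta V_u(s)-(\bF\Delta V(s))(u)\big)\,du .
\]
The set $D$ of times with $\|\Delta V(s)\|_1>0$ is countable. For $s\notin D$ we have
$(\bF\Delta V(s))(u)=0$ for every $u$, so the summand is a square. For $s\in D$ the
summand integrates to $Q(\Delta V(s))\ge0$. Hence $Q(V(t))\le0$, and $V(t)=0$ for all
$t$.

\emph{Necessity.} Suppose that \eqref{eq:PD} fails. Then the largest point $\nu$ of the
spectrum of the self-adjoint operator $\bF$ on $L_2$ satisfies $\nu\ge1$. Write
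$\bF=\bF_{(N)}+\boldsymbol S$, where $\bF_{(N)}$ has the truncated kernel
$(-N)\vee F\wedge N$ and is compact on $L_2$. The operator $\boldsymbol S$ is symmetric and
$|\boldsymbol S|=\bG$. By interpolation,
\[
\|\boldsymbol S\|_{L_2\to L_2}^n=\|\boldsymbol S^n\|_{L_2\to L_2}\le\|\bG^n\|_{op}.
\]
So $\|\boldsymbol S\|_{L_2\to L_2}\le\rho(\bG)<1$. By Weyl's theorem on compact
perturbations, the essential spectrum of $\bF$ on $L_2$ lies in $(-1,1)$. Hence
$\bF w=\nu w$ for some real nonzero $w\in L_2$. Put
\[
y^1=[w]^+,\qquad y^2=[w]^-,\qquad z^1=(\nu-1)[w]^-,\qquad z^2=(\nu-1)[w]^+ .
\]
Then $y^jz^j=0$ and $z^1-z^2=(\one-\bF)(y^1-y^2)$. So $q=z^j-(\one-\bF)y^j$ does not
depend on $j$. The pairs $(ty^j,tz^j)$, $j=1,2$, are distinct solutions for $X(t)=tq$.
\end{proof}

\appendix
\section{Additional Proof}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Let $f\in L_1$ be nonnegative, and let $Y$ be a solution for $X(t)=-tf/T$. Then
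$Y(T)\ge f+\bF Y(T)$, so $\sum_{j=0}^n\bF^jf\le Y(T)$ for all $n$. By the uniform
boundedness principle and Lemma \ref{lem:datko}, $\rho(\bF)<1$.

(ii) Partition $[0,1]$ into intervals $I_k$, $k\ge1$, of positive length. Let
$F=(1-1/k)/\Leb(I_k)$ on $I_k\times I_k$, and $F=0$ elsewhere. Then
$\ress(\bF^+)\le\|\bF\|_{op}=1$. If $0\le h\le\bF h$, then
$\int_{I_k}h\le(1-1/k)\int_{I_k}h$ for each $k$. So \eqref{S} holds. Take $f\ge0$ with
$\int_{I_k}f=k^{-2}$, and let $X(t)=-tf$. Integrating $Z(T)\ge0$ over $I_k$ would give
$\int_{I_k}Y(T)\ge T/k$ for every $k$, which is impossible for $Y(T)\in L_1$.

(iii) Let $H_1=[0,\frac12]$ and $H_2=(\frac12,1]$. Let $F(u,v)=-4$ if $u$ and $v$ lie in
different halves, and $F(u,v)=0$ otherwise. Since $F\le0$, condition \eqref{S} holds.
For $X(t)=-te$, both $(t\chi_{H_1},t\chi_{H_2})$ and $(t\chi_{H_2},t\chi_{H_1})$ are
solutions.

Next let $X^0(t)=0$ for $t<T$ and $X^0(T)=-e$. Take $X\in\cX$ and a solution $Y$ of
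$\SP(X,\bF)$. By \eqref{eq:osc}, $\|Y(T-)\|_1\le2C\|X-X^0\|_{T,1}$. So for $X$ close
enough to $X^0$, the function $q=-X(T)-(\one-\bF)Y(T-)$ satisfies
$\|q-e\|_1\le\frac1{16}$. Each $h$ with $h=[q+\bF h]^+$ yields a solution of $\SP(X,\bF)$,
obtained by resetting $Y(T)$ to $Y(T-)+h$.

Put $\varphi_i(m)=\int_{H_i}[q-4m]^+\,du$. A fixed point $(m_1,m_2)$ of the continuous map
$(m_1,m_2)\mapsto(\varphi_1(m_2),\varphi_2(m_1))$ gives such an $h$, namely
\[
h=\chi_{H_1}[q-4m_2]^++\chi_{H_2}[q-4m_1]^+,\qquad\text{with }\int_{H_i}h=m_i .
\]
Since $|\varphi_i(m)-\frac12[1-4m]^+|\le\frac1{16}$, the map sends each of the disjoint
rectangles $[\frac14,1]\times[0,\frac1{16}]$ and $[0,\frac1{16}]\times[\frac14,1]$ into
itself. By Brouwer's theorem it has a fixed point in each, so $\SP(X,\bF)$ has at least
two solutions.
\end{proof}

\end{document}
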